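# Distributed Simulation with an Unknown Support: Collisions, Shared Randomness, and Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players holds one sample from an unknown $k$-ary distribution and sends $\ell$ bits to a referee, who must produce a sample from that distribution. This is known to take $\Theta(k/2^\ell)$ players, with or without shared randomness and interaction. We ask what happens when only $s$ symbols occur and nobody knows which. For the uniform distribution on an unknown set of size $s$, we determine the number of players up to absolute constants, for all $s\le k/2$ and all $\ell$, for both public-coin and interactive protocols. The optimal protocols assemble one symbol from several players who happen to hold it. The three standard models then separate polynomially: for $s=2^\ell=\sqrt k$, private-coin, public-coin and interactive protocols need $\Theta(k^{1/2})$, $\Theta(k^{3/8})$ and $\Theta(k^{1/3})$ players. We also determine the public-coin and interactive complexities for arbitrary $s$-sparse distributions, where they coincide. The interactive lower bound rests on an induction that removes the holders of the output symbol one at a time.

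## I. Introduction

Data gathered from many devices often takes values in a very large alphabet, such as the set of all strings of a given length. Only a small part of the alphabet occurs, and that part is not known in advance. If messages are too short to spell out a symbol, even obtaining one genuine example of the data is a problem.

Acharya, Canonne, and Tyagi [1] formalized the task of obtaining such an example as *distributed simulation*. There are $n$ players with independent samples from an unknown distribution $p$ on $[k]$. Each sends $\ell$ bits to a referee, who must output a sample from $p$. They showed that $\Theta(k/2^\ell)$ players are necessary and sufficient when $2^\ell\le k$, and that neither shared randomness nor interaction changes this. Their protocol assigns a block of the alphabet to each player, and its cost is the same however few symbols occur. We study the following question:

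> *How many players are needed to simulate one sample when $p$ is supported on an unknown set of $s$ symbols?*

A natural guess is the smaller of $k/2^\ell$ and $s$, up to logarithms. Indeed, after hearing part of a symbol from one player, the referee must wait for about $s$ more players to hear of it again. We show that this guess is right when the weights on the support are arbitrary.

The guess is wrong when the weights are equal. Among far fewer than $s$ players, *some* symbol is already held by two or more, and their messages can together describe it. The difficulty is that the referee does not know which messages belong together. Shared randomness and interaction each reduce the cost of finding out, by polynomial factors that we determine.

### A. Main results

Throughout, $1\le s\le k/2$, $\ell\geq1$, and
$$L=2^\ell,\qquad K=\log(k/s),\qquad \tau=\lceil 2K/\ell\rceil .$$
A distribution on $[k]$ is *$s$-sparse* if its support has at most $s$ elements. It is *$s$-flat* if it is uniform on exactly $s$ elements. The *simulation complexity* of a family is the least number of players with which the referee's output is within total variation distance $1/3$ of $p$, for every $p$ in the family. All our upper bounds hold with any positive constant in place of $1/3$.

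For integers $t\ge1$, put
$$\lambda_t^{\rm pub}=\Big(\frac{k}{sL^t}\Big)^{1/t^2},\qquad \lambda_t^{\rm int}=\Big(\frac{k}{sL^t}\Big)^{2/(t(t+1))},$$
and, for either superscript,
$$\lambda_*=\min_{t\ge1}\ \max\{s^{-1/t},\lambda_t\}. \tag{1}$$

**Theorem 1.** *The simulation complexity of $s$-flat distributions is $\Theta(\tau s\lambda_*^{\rm pub})$ for public-coin protocols and $\Theta(\tau s\lambda_*^{\rm int})$ for interactive protocols. The lower bounds hold even if the referee need only output some element of the support with probability $2/3$.*

The index $t$ is the number of players who hold the output symbol. For example, if $L\le s$ and $k/s=L^{t/2}$, the two complexities are
$$\Theta\big(t\,s\,L^{-1/(2t)}\big)\qquad\text{and}\qquad\Theta\big(t\,s\,L^{-1/(t+1)}\big).$$
Thus collisions of every order are optimal for some parameters. The case $t=1$ recovers the bound $k/L$ of [1].

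Without shared randomness, that bound cannot be improved over a wide range.

**Theorem 2.** *The private-coin simulation complexity of $s$-flat distributions is $\Omega(\min\{s,\ s^2/L,\ k/L\})$. In particular, it is $\Theta(k/L)$ if $L\le k$ and $s\ge\max\{\sqrt k,\ k/L\}$.*

**Corollary 3.** *For $s=L=\sqrt k$, the simulation complexity of $s$-flat distributions is $\Theta(k^{1/2})$ with private coins, $\Theta(k^{3/8})$ with public coins, and $\Theta(k^{1/3})$ with interaction.*

For arbitrary weights, the gain from rare collisions disappears, and so does the gain from interaction.

**Theorem 4.** *For both public-coin and interactive protocols, the simulation complexity of $s$-sparse distributions is $\Theta\big(\max\{1,\min\{k/L,\ \tau s\}\}\big)$.*

Table I collects these bounds. We do not determine the private-coin complexity outside the range given in Theorem 2, and we have not optimized constants.

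**Table I.** Order of the number of players, for $L\le k$. Entries marked † assume $s\ge\max\{\sqrt k,k/L\}$. The first row is for exact simulation with constant abort probability.

| Family | Private-coin | Public-coin | Interactive |
|---|---|---|---|
| All $k$-ary [1] | $k/L$ | $k/L$ | $k/L$ |
| $s$-sparse | $k/L$ † | $\min\{k/L,\tau s\}$ | $\min\{k/L,\tau s\}$ |
| $s$-flat | $k/L$ † | $\tau s\lambda_*^{\rm pub}$ | $\tau s\lambda_*^{\rm int}$ |

### B. Proof techniques

*Protocols.* Suppose there are $\lambda s$ players, with $\lambda<1$ and $t$ constant. To catch a symbol with $t$ holders, we must watch about $\lambda^{-t}$ elements of the support. This requires $\lambda\ge s^{-1/t}$. A message must indicate which watched element it concerns, which leaves $L\lambda^t$ values for describing that element. The $t$ messages have to single it out among $k/s$ possibilities, so we need $(L\lambda^t)^t\ge k/s$.

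With interaction, the players can stop watching elements that have not been mentioned often enough. The successive holders then have $L\lambda^t,L\lambda^{t-1},\dots,L\lambda$ values available, and the condition becomes $L^t\lambda^{t(t+1)/2}\ge k/s$.

*Lower bounds.* These protocols succeed through one exceptional symbol, so we bound the probability of that event directly. We first show that a referee who is given a random half of the support can also guess *which players hold its output*.

We then allow the referee to make a list of such guesses, and remove the last holder. Trying every message of that holder would multiply the length of the list by $L$, which gives the wrong exponent. However, a player is the last holder in at most one correct guess. We can therefore discard the players who are named in too many guesses before expanding the list. This yields the exponent $t(t+1)/2$.

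For simultaneous protocols, we instead compare a true collision with $t$ unrelated samples that produce the same messages.

### C. Related prior work

The closest work is [1]. To our knowledge, its simulation problem has not been studied with an unknown sparse support.

*Learning* sparse distributions under communication constraints has been studied. Acharya, Kairouz, Liu, and Sun [2] learn to constant accuracy with $O(s^2K/\min\{L,s\})$ players, and Chen, Kairouz, and Özgür [3] remove the dependence on $k$ at high accuracy. Learning implies approximate simulation, but these bounds are never below $s$. In the setting of Corollary 3, the best upper bound that follows from [1]–[3] is $O(\sqrt k)$.

Sequential interaction does not improve on public coins for learning or identity testing of general $k$-ary distributions under communication constraints [4]. It is known to help for learning halfspaces [5] and for structured mean estimation [6]. Corollary 3 gives tight polynomial separations of all three models on one problem.

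Approximating a single sample has also been studied under differential privacy by Raskhodnikova, Sivakumar, Smith, and Swanberg [7]. Their lower bound for $k$-ary distributions likewise uses that the output must lie in the support, and tracks how often it occurs in the data.

Several of our tools have earlier sources:

- The threshold $s^{1-1/t}$ for a $t$-fold collision is classical; see [8].
- Counting hash matches is used in [2], [3], and interactive refinement of candidates in [3], [9].
- Reassembling strings from fragments arises in private dictionary discovery [10] and unsourced multiple access [11].
- The protocol for Theorem 4 adapts precision sampling with exponential variables [12], [13].
- Our induction is in the spirit of round elimination [14], although it removes holders rather than rounds.

### D. Organization

Sections II and III fix the notation and the model. Section IV gives the protocols for Theorem 1, and Section V proves them optimal. Sections VI and VII prove Theorems 2 and 4. Two auxiliary proofs are in the Appendix.

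## II. Notation and preliminaries

Logarithms are to base 2. We write $\wedge$ and $\vee$ for minimum and maximum. In lower bounds, $c$ is a sufficiently small absolute constant, and $C$ denotes absolute constants that do not depend on $c$.

We use the following form of the Chernoff bound. If $\xi_1,\xi_2,\ldots\in[0,1]$ have conditional means, given the past, that sum to at most $\mu$, then
$$\Pr\Big[\sum_i\xi_i\ge h\Big]\le(e\mu/h)^h\qquad\text{for all }h>0. \tag{2}$$

**Lemma 5.** *For either superscript, $\lambda_*\le(L\wedge s)^{-1/(2\tau)}\le1$, and the minimum in (1) is attained at some $t\in[\tau/2,\tau]$. Moreover, $\lambda_*^{\rm int}\ge(\lambda_*^{\rm pub})^2$, and $L(\lambda_t^{\rm int})^t\ge1$ for all $t\le\tau$.*

*Proof.* For the first claim, take $t=\tau$ and use $k/s\le L^{\tau/2}$.

The sequences $(t\ell-K)/t^2$ and $(t\ell-K)/(t(t+1))$ are nonincreasing for $t\ge2K/\ell$, so there is a minimizer $t\le\tau$. It has $\lambda_t\le1$. Hence $t\ge K/\ell$, and so $2t\ge\tau$.

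Whenever $t\ge K/\ell$ we have $\lambda_t^{\rm int}\ge(\lambda_t^{\rm pub})^2$, which gives the comparison of the minima. The last inequality is equivalent to $(t-1)\ell\le2K$. ∎

## III. The setup: Communication and simulation protocols

We use the models of [1]. Player $i$ observes $X_i$, where $X_1,\dots,X_n$ are independent with law $p$, and sends $M_i\in\{0,1\}^\ell$. The parameters $k,s,\ell$ are known to all.

- In a *private-coin* protocol, $M_i$ depends on $X_i$ and on coins that are independent across players.
- In a *public-coin* protocol, it may also depend on coins seen by all players and the referee.
- In an *interactive* protocol, it may further depend on $M_1,\dots,M_{i-1}$. Each player speaks once.

The referee sees the transcript $M=(M_1,\dots,M_n)$ and outputs $\hat x\in[k]\cup\{\bot\}$, possibly at random. Here $\bot$ means abort. The *holders* of a symbol $x$ are the players in $B(x)=\{i:X_i=x\}$.

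An *$\alpha$-simulation* for a family is a protocol that, for each $p$ in the family, aborts with probability at most $\alpha$ and otherwise outputs an exact sample from $p$. Its total variation error is at most $\alpha$. We use the result of [1] that, for $\alpha\in(0,1)$, there is a private-coin $\alpha$-simulation for all $k$-ary distributions with $O(\lceil\log(1/\alpha)\rceil\lceil k/L\rceil)$ players.

## IV. Simulation of flat distributions

Let $p$ be uniform on $S$, where $|S|=s$. Both protocols in this section are invariant in law under relabeling of the alphabet. Conditioned on lying in $S$, their output is therefore uniform on $S$. It suffices to find an element of $S$.

### A. A public-coin protocol

The protocol is built from *hash reports*, specified by a set $D\subseteq[k]$ and an integer $g\ge1$. Each player has an independent, public, uniformly random function $h_i:[k]\to[gL]$. If $X_i\in D$ and $h_i(X_i)<L$, the player *reports* $h_i(X_i)$. Otherwise it sends $0$. A report *matches* $x$ if $h_i(x)=h_i(X_i)$.

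Put $q=(L-1)/(gL)\ge1/(2g)$. For $x\in D$, the number $T_x$ of reports from holders of $x$ has law $\mathrm{Bin}(n,qp_x)$. Now condition on the samples and on the values $h_i(X_i)$, and suppose that there are at most $m$ reports. For each $x$, (2) gives
$$\Pr[\text{at least }u\text{ reports from non-holders match }x]\le\Big(\frac{em}{ugL}\Big)^u. \tag{3}$$

Let $t\le\tau$ attain $\lambda=\lambda_*^{\rm pub}$, and let $A$ be a large constant.

> **Algorithm 1: Public-coin simulation**
> 1. Using public coins, put each symbol in $D$ independently with probability $\rho=1\wedge(A\lambda^{-t}/s)$.
> 2. Collect hash reports with $g=\lceil eA^5\rceil$ from $n=t\lceil A\lambda s/q\rceil$ players.
> 3. Output a uniformly random symbol of $D$ among those matched by at least $t$ reports. Abort if there is none.

**Proposition 6.** *Algorithm 1 uses $O(A^6\tau s\lambda_*^{\rm pub})$ players and has error $O(A^{-1/2})$.*

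*Proof.* Since $\lambda s\ge1$, we have $n\le2tA\lambda s/q$, which gives the number of players.

We first show that some element of $S\cap D$ has $t$ matches. Since $\lambda^{-t}\le s$, Chebyshev's inequality gives $|S\cap D|\ge\lambda^{-t}$ except with probability $O(1/A)$. Fix such a $D$.

If $\lambda\ge A^{-1/2}$, then any $x\in S\cap D$ has $\mathbb ET_x\ge\sqrt A\,t$. So $T_x\ge t$ except with probability $O(A^{-1/2})$.

If $\lambda<A^{-1/2}$, splitting the players into $t$ equal groups shows that
$$\Pr[T_x\ge t]\ge(1-e^{-A\lambda})^t\ge(\lambda\sqrt A/2)^t.$$
Multinomial counts are negatively associated [15]. Hence the probability that $T_x<t$ for every $x\in S\cap D$ is at most $e^{-\sqrt A/2}$.

It remains to exclude symbols outside $S$. The expected number of reports is $\rho qn\le2A^2t\lambda^{1-t}$. Except with probability $2/A$, there are at most $A^3t\lambda^{1-t}$ of them. The reports are independent of $D\setminus S$. In that case, by (3), the expected number of symbols in $D\setminus S$ with $t$ matches is at most
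$$k\rho\Big(\frac{eA^3\lambda^{1-t}}{gL}\Big)^t\le A^{1-2t}\,\frac{k}{sL^t\lambda^{t^2}}\le\frac1A.\qquad∎$$

### B. An interactive protocol

Let $t\le\tau$ attain $\lambda_*^{\rm int}$. Put $\lambda=\lambda_*^{\rm int}$ if this is at most $1/8$, and $\lambda=1$ otherwise. Define
$$N_j=\lceil\lambda^{j-t}\rceil\quad(0\le j\le t),\qquad b_j=\lceil L\lambda^{t-j+1}\rceil\quad(1\le j\le t).$$
By Lemma 5, $L\lambda^t\ge1$. Together with (1), this gives
$$N_0\le s,\qquad N_t=1,\qquad N_{j-1}b_j\le4L\le8(L-1),\qquad\prod_{j=1}^t b_j\ge k/s.$$

> **Algorithm 2: Interactive simulation**
> 1. Using public coins, partition $[k]$ at random into $s$ sets whose sizes differ by at most one. Declare $N_0$ of them *live*.
> 2. For $j=1,\dots,t$:
>    - Split each live set at random, as evenly as possible, into $b_j$ pieces. Arrange all the pieces into eight batches of at most $L-1$.
>    - Give each successive player a public, uniformly random batch. The player names the piece containing its sample if that piece is in the batch, and sends $0$ otherwise.
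>    - Stop when $N_j$ distinct pieces have been named. These become the live sets.
> 3. Output the element of the last live set. Abort if more than $256t\lambda s$ players are needed.

**Proposition 7.** *Algorithm 2 is a $5/6$-simulation for $s$-flat distributions. By repetition, there is an $\alpha$-simulation with $O(\tau s\lambda_*^{\rm int}\lceil\log(1/\alpha)\rceil)$ players.*

*Proof.* The last live set has size at most $\lceil(k/s)/\prod_jb_j\rceil=1$ and contains a sample. So any output lies in $S$.

Put $m=\lfloor k/s\rfloor$. An initial set misses $S$ with probability at most $(1-s/k)^m\le(m/(m+1))^m\le1/2$. With probability at least $1/3$, therefore, at least a quarter of the initial live sets meet $S$. Condition on this event. In later stages, all live sets meet $S$.

While stage $j$ is running, at most $N_j-1\le N_{j-1}/8$ pieces have been named. Hence at least $N_{j-1}/8$ live sets meet $S$ and have no named piece. Each player thus names a new piece with probability at least $N_{j-1}/(64s)$. The expected length of the stage is at most $64sN_j/N_{j-1}\le128\lambda s$. By Markov's inequality, the protocol finishes in time with conditional probability at least $1/2$. ∎

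## V. Optimality of the protocols

Let $S$ be a uniformly random $s$-subset of $[k]$, and let the samples be uniform on $S$. Suppose that a protocol outputs $\hat x\in S$ with probability at least $2/3$. By fixing its coins, we may assume that it is deterministic, and we may also assume that it never aborts. From now on,
$$\lambda=n/s,\qquad w_t=\lambda^t/t!\ \ge\ \tbinom nt s^{-t}.$$

The *cell* $A_i\subseteq[k]$ is the set of samples on which player $i$ would have sent $M_i$, given the earlier messages. A given transcript occurs exactly when each $X_i$ lies in its cell. Thus, given $(S,M)$, the samples are independent and $X_i$ is uniform on $A_i\cap S$.

For the analysis, we also draw a uniformly random $\lfloor s/2\rfloor$-subset $G$ of $S$. Given $S$, it is independent of the samples. The players never see it.

**Fact 8.** *Condition on the values of any fixed collection of samples, and optionally on $G$. Let $R$ be the set of symbols so revealed.*

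*(a) Each $x\notin R$ lies in $S$ with probability at most $s/k$.*

*(b) If $s-|R|-t\ge\gamma s>0$, then $t$ further samples take any prescribed value in $[k]^t$ with probability at least $(\gamma/k)^t$.*

*Proof.* The conditional law of $S$ is uniform on the $s$-sets containing $R$, which gives (a). A tuple with $d\le t$ distinct symbols outside $R$ has probability at least $s^{-t}(\gamma s/k)^d$, which gives (b). ∎

### A. Guessing the holders

Let $\nu_i=|A_i\cap S|\geq1$. For $x\in S$, put
$$H(x)=\sum_{i:\,x\in A_i}\frac1{\nu_i}.$$
This is the expected number of holders of $x$ given $(S,M)$. The next lemma is proved in Appendix A.

**Lemma 9.** *We have $\mathbb E\max_{x\in S}H(x)\le\lambda+\sqrt{\lambda L}$. Moreover, for every $h>0$,*
$$\Pr\Big[\max_{x\in S}H(x)>\lambda+2+h\Big]\le\lambda(L\wedge s)(e\lambda/h)^h.$$

By Fact 8(a), the output lies in $S$ and has no holder with probability at most $s/k\le1/2$. It has a holder with probability at most $\mathbb E\max_xH(x)$. Hence $1/6\le\lambda+\sqrt{\lambda L}$, and
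$$n=\Omega(1\vee s/L). \tag{4}$$

Call a pair $(x,B)$ *correct* if $x\in S\setminus G$ and $B=B(x)$.

**Lemma 10.** *Suppose that $\lambda\le c\tau\lambda_*$, for either superscript. There is a set $\hat B$ of at most $5\tau$ players, determined by $(G,M)$, such that $(\hat x,\hat B)$ is correct with probability at least $2^{-17\tau}$.*

*Proof.* Apply Lemma 9 with $h=2\tau$. By Lemma 5,
$$\Pr[\max_xH(x)>5\tau]\le\tau(ec/2)^{2\tau}\le1/6.$$
So, with probability at least $1/2$, we have $\hat x\in S$ and $H:=H(\hat x)\le5\tau$. Fix such a pair $(S,M)$, and put
$$I=\{i:\hat x\in A_i\},\qquad B_1=\{i\in I:\nu_i=1\},\qquad I_G=\{i\in I:A_i\cap G=\emptyset\}.$$
Then $|B_1|\le H$. The event $B(\hat x)=B_1$ has probability $\prod_{i\in I\setminus B_1}(1-1/\nu_i)\ge4^{-H}$ and is independent of $G$.

Choose $\hat B$ uniformly among the subsets of $I_G$. With probability at least $1/2$ we have $\hat x\notin G$. Given this, $B_1\subseteq I_G$, and $G$ is a random subset of $S\setminus\{\hat x\}$ of at least half its size. Each $i\in I$ then lies in $I_G$ with probability at most $2^{1-\nu_i}\le1/\nu_i$. By Jensen's inequality, $\hat B=B_1$ with conditional probability $\mathbb E\,2^{-|I_G|}\ge2^{-H}$.

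The pair is therefore correct, with $|\hat B|\le5\tau$, with probability at least $\frac14\,8^{-5\tau}\ge2^{-17\tau}$. Replace larger sets $\hat B$ by the empty set, and fix the coins used to choose $\hat B$. ∎

### B. Eliminating the holders

Let $q_t$ be the probability that $(\hat x,\hat B)$ is correct and $|\hat B|=t$.

**Lemma 11.** *For every interactive protocol, every $t\ge0$, and every $\delta>0$,*
$$q_t\le sw_t,\qquad q_t\le\frac skL^tw_t,\qquad q_t\le t\delta+\frac sk\Big(\frac L\delta\Big)^t\prod_{j=1}^tw_j. \tag{5}$$

*Proof.* The first inequality is a union bound over the elements of $S$ and their possible sets of holders.

For the others, we generalize the referee. An *$m$-lister* sees $G$, the messages $M_1,\dots,M_m$, and any fixed finite number of extra independent samples from $S$ in full. It outputs a set of pairs $(x,B)$ with $B\subseteq[m]$. Such a pair is correct if

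- $x\in S\setminus G$,
- $x$ is not among the extra samples, and
- $B=\{i\le m:X_i=x\}$.

Let $Q_t(\Lambda,m)$ be the supremum of the expected number of correct pairs, over $m$-listers that always output at most $\Lambda$ pairs, all with $|B|=t$. Then $q_t\le Q_t(1,n)$. Conditioning on $G$, on $X_1,\dots,X_m$ and on the extra samples, Fact 8(a) gives
$$Q_0(\Lambda,m)\le\Lambda s/k.$$
We claim that, for $t\ge1$ and $\theta>0$,
$$Q_t(\Lambda,m)\le\frac\Lambda\theta+\frac1s\sum_{i=1}^mQ_{t-1}(L\theta,i-1), \tag{6}$$
and that the first term may be omitted if $\theta=\Lambda$.

Fix a lister, and let $\mathcal L_i$ consist of its pairs with $\max B=i$. At most one pair of $\mathcal L_i$ is correct, since its symbol must be $X_i$. There are at most $\Lambda/\theta$ indices with $|\mathcal L_i|>\theta$, and none if $\theta=\Lambda$. This accounts for the first term.

For each $i$, build an $(i-1)$-lister as follows. It takes $X_{i+1},\dots,X_m$ as additional extra samples. For each of the $L$ possible values of $M_i$, it runs players $i+1,\dots,m$ itself and computes the resulting $\mathcal L_i$. Whenever this set has at most $\theta$ elements, it outputs $(x,B\setminus\{i\})$ for every $(x,B)\in\mathcal L_i$. In total it outputs at most $L\theta$ pairs.

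Suppose that the actual $\mathcal L_i$ has at most $\theta$ elements and contains a correct pair $(x,B)$. Then $X_i=x$, and none of $X_{i+1},\dots,X_m$ equals $x$. So $(x,B\setminus\{i\})$ is a correct pair of the new lister. Given $S$, the sample $X_i$ is uniform on $S$ and independent of the new lister's set of correct pairs. The event in question thus has probability at most $Q_{t-1}(L\theta,i-1)/s$. This proves (6).

Iterate (6) with thresholds $\theta_j$, setting $\Lambda_0=1$ and $\Lambda_{j+1}=L\theta_j$. At depth $j$ there are $\binom nj$ decreasing sequences of indices, so
$$q_t\le\sum_{j=0}^{t-1}w_j\frac{\Lambda_j}{\theta_j}+\frac sk\,w_t\Lambda_t.$$
Taking $\theta_j=\Lambda_j$ removes the sum and gives the second inequality in (5). Taking $\theta_j=w_j\Lambda_j/\delta$ gives the third. ∎

### C. A stronger bound for simultaneous messages

Let $\mathcal E$ be the event that at least $8^{-\tau}s$ elements of $S\setminus G$ have no holder.

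**Lemma 12.** *Suppose that the protocol is not interactive, $s\ge2^{23\tau}$, and $\lambda\le\tau/2$. Then $\Pr[\mathcal E^c]\le2^{-19\tau}$. Moreover, for $1\le t\le5\tau$ and $a>0$,*
$$\Pr[(\hat x,\hat B)\text{ correct},\ |\hat B|=t,\ \mathcal E]\le t\,sw_t\frac{La}k+\frac sk\Big(\frac{16^\tau k}{sa}\Big)^t. \tag{7}$$

*Proof.* The number of elements of $S\setminus G$ without a holder has mean at least $(s/2)4^{-\lambda}\ge2^{-\tau-1}s$. Given $S$, it is a sum of pairwise negatively correlated indicators, so its variance is at most its mean. Chebyshev's inequality gives $\Pr[\mathcal E^c]\le2^{\tau+3}/s\le2^{-19\tau}$.

Call a cell *small* if it has fewer than $a$ elements. Without interaction, the small cells of a given player cover a fixed set of at most $La$ symbols. Any $t$ given players hold a common symbol with probability $s^{1-t}$, and that symbol is then uniform on $[k]$. So the first term of (7) bounds the probability that some $t$ players hold a common symbol and one of them has a small cell.

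For the remaining case, fix a set $B$ of $t$ players. Condition on $G$ and on the samples outside $B$, and let $R$ be the set of revealed symbols. For $\mathcal E$ to be possible we need $s-|R|\ge8^{-\tau}s$. Then $s-|R|-t\ge16^{-\tau}s$.

The pair $(\hat x,\hat B)$ is now a function of the messages from $B$. Consider a value of these messages for which $\hat B=B$ and none of their cells is small. By Fact 8(b), this value has probability at least $(a/(16^\tau k))^t$. By Fact 8(a), the probability that it occurs and the pair is correct is at most $(s/k)s^{-t}$. Given this value, the pair is therefore correct with probability at most the second term of (7). Averaging, and summing over the disjoint events $\{\hat B=B\}$, completes the proof. ∎

### D. Proof of Theorem 1

The upper bounds are Propositions 6 and 7. We prove the lower bounds.

If $K<80$, then $\tau\le160$ and $s\lambda_*\le1\vee k/L$, so (4) suffices. If $\ell<160$, we give the players 160 bits, which changes $\tau\lambda_*$ by at most an absolute factor. We may thus assume $K\ge80$ and $\ell\ge160$, so that $K\ge40\tau$.

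Suppose that $\lambda\le c\tau\lambda_*$. By Lemma 10,
$$\sum_{t\le5\tau}q_t\ge2^{-17\tau}. \tag{8}$$
For $t<\tau/4$ we have $4t\le\tau-1<2K/\ell$, and hence $L^t\le2^{K/2}$. The second inequality in (5) gives
$$\sum_{t<\tau/4}q_t\le2^{-K/2}e^\lambda\le2^{-19\tau}. \tag{9}$$
For $t\ge\tau/4$, put $b=4c$, so that $\lambda/t\le b(s^{-1/t}\vee\lambda_t)$. If $\lambda/t\le bs^{-1/t}$, then $q_t\le sw_t\le(eb)^t$. It remains to treat the values of $t$ with $\lambda/t\le b\lambda_t$.

*Interactive protocols.* Since $t^j/j!\le e^t$, we have $w_j\le e^t(b\lambda_t^{\rm int})^j$. By the definition of $\lambda_t^{\rm int}$,
$$\frac skL^t\prod_{j=1}^tw_j\le e^{t^2}b^{t(t+1)/2}.$$
Taking $\delta=e^tb^{t/2}$ in (5) gives $q_t\le(te^t+1)b^{t/2}$. Thus $q_t\le(C\sqrt c)^t$ for every $t\ge\tau/4$. These terms sum to at most $2(C\sqrt c)^{\tau/4}\le2^{-19\tau}$. Together with (9), this contradicts (8).

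*Public-coin protocols.* If $\lambda_*^{\rm pub}\ge2^{-46}$, Lemma 5 and the interactive bound already give $n=\Omega(\tau s)$. Otherwise $s^{-1/t}<2^{-46}$ at a minimizer $t\ge\tau/2$. Then $s\ge2^{23\tau}$, and Lemma 12 applies.

For each remaining value of $t$, take $a=16^\tau(k/s)^{1-1/t}b^{-1/2}$. We have $w_t\le(eb\lambda_t^{\rm pub})^t=(eb)^t(k/s)^{1/t}/L$ and $\tau\le4t$. So the right side of (7) is at most
$$te^t16^\tau b^{t-1/2}+b^{t/2}\le(C\sqrt c)^t.$$
Adding (9) and $\Pr[\mathcal E^c]$, the sum in (8) is at most $3\cdot2^{-19\tau}$, a contradiction. ∎

## VI. Private-coin protocols

We now use the requirement that the output be spread over the whole support. Keep the uniform prior on $S$.

**Lemma 13.** *For a deterministic protocol with $n\le s/2$ and every $x\in[k]$,*
$$\Pr[x\in S\mid M]\le\frac sk\,Z(x),\qquad\text{where}\quad Z(x)=\prod_{i:\,x\in A_i}\Big(1+\frac{2k}{s|A_i|}\Big).$$

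*Proof.* Fix the transcript and a set $B\subseteq\{i:x\in A_i\}$. Let $P$ be the probability that $X_i\in A_i$ for all $i\notin B$. By Fact 8(a), the probability that the transcript occurs with $x\in S$ and $B(x)=B$ is at most $P(s/k)s^{-|B|}$. By Fact 8(b), the transcript has probability at least $P\prod_{i\in B}|A_i|/(2k)$. Divide, and sum over $B$. ∎

*Proof of Theorem 2.* The upper bound is from [1]. For the lower bound, (4) allows us to assume $k\ge33s$. Suppose that $n\le c\min\{s,s^2/L,k/L\}$.

Given its coins, player $i$ partitions $[k]$ into at most $L$ cells. Let $A_i(x)$ be the cell containing $x$, and put
$$\beta_i=\frac{2k}{s|A_i(x)|},\qquad Y_i=\beta_i\mathbf 1\{X_i\in A_i(x)\}.$$
Then $Z(x)=\prod_i(1+Y_i)$. For fixed $x$ and $S$, the $Y_i$ are independent because the coins are private. Averaging over samples and coins, define
$$u(S,x)=\sum_i\mathbb E[Y_i\mid S],\qquad v(S,x)=\sum_i\mathbb E[Y_i\wedge Y_i^2\mid S].$$

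Let $x$ be uniform on $S$, and hence uniform on $[k]$. Then $\mathbb E\beta_i\le2L/s$. Given $x$ and the coins, the event $X_i\in A_i(x)$ has probability at most $1/s+|A_i(x)|/k=(1+2/\beta_i)/s$. Since $(\beta\wedge\beta^2)(1+2/\beta)\le3\beta$, we obtain
$$\mathbb Eu\le\frac{2nL}{s^2}+\frac{2n}s\le4c,\qquad\mathbb Ev\le\frac{6nL}{s^2}.$$

Call $x\in S$ *quiet* if $u(S,x)\le1$. The set of quiet elements depends only on $S$, and its expected mass is at least $1-4c$. A simulation with error $1/3$ must therefore output a quiet element with probability at least $2/3-4c$.

For quiet $x$ we have $\mathbb E[Z(x)\mid S]\le e$. By independence and the inequality $(\sqrt{1+y}-1)^2\le y\wedge y^2$,
$$\operatorname{Var}\big(\sqrt{Z(x)}\mid S\big)\le\mathbb E[Z(x)\mid S]\sum_i\operatorname{Var}\big(\sqrt{1+Y_i}\mid S\big)\le e\,v(S,x).$$
Put $\theta=k/(3s)\ge4e$. Chebyshev's inequality gives $\Pr[Z(x)\ge\theta\mid S]\le4e\,v(S,x)/\theta$. Summing over $x$, the probability that some quiet element has $Z(x)\ge\theta$ is at most $72e\,nL/k\le200c$.

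Finally, apply Lemma 13 for each value of the coins. It shows that the event $\{\hat x\in S,\ Z(\hat x)<\theta\}$ has probability at most $1/3$. Hence $2/3-4c\le1/3+200c$, a contradiction. ∎

Corollary 3 follows from Theorems 1 and 2. There $\tau=2$, $\lambda_*^{\rm pub}=k^{-1/8}$, and $\lambda_*^{\rm int}=k^{-1/6}$.

## VII. Simulation of sparse distributions

This section proves Theorem 4.

### A. A public-coin protocol

In view of [1], it suffices to give a protocol with $O(\tau s)$ players. We use the following estimate, proved in Appendix B.

**Lemma 14.** *Let $0<d\le1/2$, $0<\omega\le1$, and $r\ge1$ satisfy $L^r\ge k\omega$. Suppose that a public set $D$ has $p(D)\le\omega/d$ and $|D|\le k\omega/d$. Then hash reports from $O(rd^{-8}/\omega)$ players yield estimates $\hat p_x$ such that, except with probability $3d$, we have $|\hat p_x-p_x|\le2d\omega$ for all $x\in D$.*

Fix a small constant $\delta>0$, and put $J=\lceil\log(s/\delta)\rceil$ and $d_j=\delta2^{-(J-j)/10}$.

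> **Algorithm 3: Simulation with arbitrary weights**
> 1. Using public coins, draw independent standard exponential variables $E_x$ for $x\in[k]$. Put $D_0=[k]$, and $D_j=\{x:E_x\le2^{-j}\}$ for $j\ge1$.
> 2. For each $0\le j\le J$, apply Lemma 14 to $D_j$ with a separate group of players, taking $\omega=2^{-j}$, $d=d_j$, and $r=\tau+J-j$. Keep the estimates for $x\in D_j\setminus D_{j+1}$.
> 3. Output a maximizer of $\hat p_x/E_x$ over $x\notin D_{J+1}$.

The number of players is of order $\sum_j(\tau+J-j)d_j^{-8}2^j=O(\tau s/\delta^9)$.

By Markov's inequality, the hypotheses of Lemma 14 fail at level $j$ with probability at most $2d_j$. The support meets $D_{J+1}$ with probability at most $\delta$. So, except with probability $O(\delta)$, every element of the support receives a score, and every computed score is within $4\delta$ of $p_x/E_x$.

The maximizer of $p_x/E_x$ has law exactly $p$. Let $U_1<U_2$ be the two smallest values of $E_x/p_x$, allowing $U_2=\infty$. The variable $U_1$ is standard exponential, and by memorylessness $U_2-U_1$ stochastically dominates a standard exponential variable.

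Put $\eta=3\delta^{1/3}$. Except with probability $2\eta$, we have $U_1\le1/\eta$ and $U_2-U_1\ge\eta$. The top two true scores then differ by at least $\eta^3/2>8\delta$, so the referee finds the true maximizer. The total error is $O(\delta^{1/3})$.

### B. Optimality, even with interaction

The obstacle to using rare collisions is that they favor heavy symbols too strongly.

We may assume $101\le s\le2^{-24}k$. Indeed, bounded $k$ is trivial, and a larger $s$ can be decreased at the cost of an absolute factor in the claimed bound. For $s<101$, Theorem 1 applied to point masses gives $\Omega(\tau s)$.

Put $b=\lfloor s/101\rfloor$. Choose at random $100b$ *light* symbols of weight $1$ and $b$ other *heavy* symbols of weight $100$. Let $p$ be proportional to these weights, whose total is $W=200b\in[s/2,2s]$. The light symbols carry half the mass, so a simulation must output one with probability at least $1/6$.

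Suppose that $n\le c(k/L\wedge\tau s)$, and fix the coins. Mark one light symbol $x$ at random, and put $t_1=2\vee\lceil\tau/4\rceil$.

*Fewer than $t_1$ holders.* Condition on $B(x)=B$, where $|B|=t$, on the other support symbols, and on the samples outside $B$. The output is determined by the messages from $B$, so it has at most $L^t$ possible values. Meanwhile $x$ is uniform on at least $k/2$ symbols. The probability of outputting a light symbol with $t$ holders is therefore at most
$$100b\binom ntW^{-t}\,\frac{2L^t}k\le\frac Wk\cdot\frac{(nL/W)^t}{t!}.$$
If $t_1=2$, these terms sum over $t<t_1$ to at most $2^{-23}+c$. Otherwise every $t<t_1$ has $t<\tau/4$, and so $L^t\le2^{K/2}$. Since $\lambda\le c\tau\le3cK$, the sum is then at most $2^{1-K/2}e^{2\lambda}\le2^{1-K/4}$. In both cases it is at most $1/32$.

*At least $t_1$ holders.* Consider a second experiment in which $x$ has weight $100$. There $x$ is exchangeable with the $b$ heavy symbols, so it is output with probability at most $1/(b+1)$.

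Given $B(x)=B$, the joint law of $x$ and the samples is the same in both experiments. In the second experiment, the probability of $B(x)=B$ is multiplied by
$$100^{|B|}\Big(\frac W{W+99}\Big)^n\ge100^{|B|}e^{-200\lambda}.$$
In the original experiment, the probability of outputting a light symbol with at least $t_1$ holders is thus at most $100^{1-t_1}e^{200\lambda}$. Since $\lambda\le c\tau\le8c(t_1-1)$, this is at most $1/50$.

As $1/32+1/50<1/6$, the protocol is not a simulation. This completes the proof of Theorem 4. ∎

## Appendix

### A. Proof of Lemma 9

Fix $S$. For $x\in S$, put $\xi_{i,x}=\mathbf 1\{x\in A_i\}/\nu_i\in[0,1]$. Given the earlier messages, a cell containing $\nu$ elements of $S$ is selected with probability $\nu/s$, and at most $L\wedge s$ cells meet $S$. Hence
$$\mathbb E[\xi_{i,x}\mid M_{<i}]=\frac1s,\qquad\sum_{x\in S}\mathbb E[\xi_{i,x}^2\mid M_{<i}]\le\frac{L\wedge s}s.$$
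The processes $V_{m,x}=\sum_{i\le m}(\xi_{i,x}-1/s)$ are therefore martingales, with $V_{n,x}=H(x)-\lambda$ and
$$\sum_{x\in S}\mathbb EV_{n,x}^2\le\lambda(L\wedge s).$$
This gives the first claim.

By Kolmogorov's maximal inequality, the expected number of $x$ whose martingale ever reaches $1$ is at most $\lambda(L\wedge s)$. Every other $x$ has $H(x)<\lambda+1$. When the martingale of $x$ first reaches $1$, the sum of the $\xi_{i,x}$ so far is at most $\lambda+2$. By (2), the remaining terms exceed $h$ with conditional probability at most $(e\lambda/h)^h$. A union bound gives the second claim. ∎

### B. Proof of Lemma 14

Take $g=\lceil ed^{-4}\rceil$ and $n=\lceil rd^{-4}/(q\omega)\rceil$, and put $\mu=nq\omega\ge rd^{-4}$. Let $\hat p_x$ be the number of reports matching $x$, divided by $nq$. We exclude three events, each of probability at most $d$.

1. Some $x\in D$ has $|T_x-nqp_x|>d\mu$. The variances of the $T_x$ sum to at most $\mu/d$, so Chebyshev's inequality and a union bound give probability at most $1/(d^3\mu)\le d$.
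2. There are more than $\mu/d^2$ reports. Their expected number is at most $\mu/d$, so Markov's inequality applies.
3. There are at most $\mu/d^2$ reports, but some $x\in D$ is matched by at least $d\mu$ reports from non-holders. Since $d\mu\ge2r$, (3) bounds the probability by $|D|(d/L)^{d\mu}\le(k\omega/d)\,d^2L^{-r}\le d$.

Outside these events, every estimate has error at most $2d\mu/(nq)=2d\omega$. ∎
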